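\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\sech}{sech}
\newcommand{\lo}{\underline}
\newcommand{\hi}{\overline}
\newcommand{\cZ}{\mathcal Z}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Counting both the living and the dead: sharp bounds for\\[3pt] transported effects under unmeasured differences in risk}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A conditional risk ratio from a randomized trial can be applied to the untreated risk in a target population, but the answer changes when the event and its complement are exchanged. We ask what the two answers imply when taken together. Suppose that, within each covariate stratum, treatment shifts individual risks by a common amount on the logit, probit, or any other scale with log-concave tails, and that trial participation is monotone in the unmeasured individual risk. We show that the two answers then bound the counterfactual risk in every stratum, however strong the unmeasured causes are. The bounds involve no sensitivity parameter. They are sharp even if the scale is known and the only unmeasured cause is binary, and we give conditions for estimating them at the $\sqrt n$-rate. We then consider a logistic model with many independent unmeasured causes that all differ between the populations in the same direction. Participation need not be monotone in risk in this model, yet the bounds hold exactly for $10^4$ causes with odds ratios up to $1.5$. For log odds ratios up to $b$, the largest number of causes for which they always hold is $\exp\{(2\pi^2+o(1))/b\}$ as $b\to0$.
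\end{abstract}

\section{Introduction}

When untreated outcomes are observed in a target population, the results of a trial can be extended to it by assuming that a conditional effect measure is the same in both populations. \citet{dahabreh} gave identification results for the mean ratio, and \citet{wang} developed robust and efficient estimators. Related work covers other measures \citep{colnet,boughdiri} and failure times \citep{robertson}. These methods require the investigator to choose the measure, and to record enough covariates to make it transportable.

For a binary outcome, choosing ``the ratio'' still leaves two options: the risk ratio, which counts events, and the survival ratio, which counts non-events. \citet{sheps} asked which should be used, and \citet{cost,living} and \citet{cinelli} described mechanisms that favor one or the other. \citet{deeks} compared their predictions graphically with those of the odds ratio and the risk difference. If the populations differ in unmeasured causes of the outcome, none of these measures need be transportable. Sensitivity analyses then give bounds in terms of a user-specified limit on the difference between the populations \citep[e.g.,][]{asiaee}.

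Dependence on the scale also arises in difference-in-differences designs \citep{roth,boxcox}. The closest result we know is that of \citet{athey}, who allow an unknown scale and an arbitrarily distributed latent index. For a binary outcome their bounds transport only the sign of the effect. Under a further conditional independence assumption, they obtain one of the two ratio formulas.

In this paper we use both ratios. We show that the functional of \citet{wang}, evaluated under the two codings of the outcome, gives the sharp bounds in a model with an unknown scale and unmeasured causes of unrestricted strength (Section~\ref{sec:one}). The width of the bounds is proportional to the product of the treatment effect and the difference in untreated risk. The model contains the logistic sensitivity model of \citet{rosenbaum}, applied to trial participation, for all values of its parameters with a common effect of the unmeasured cause in both arms. In Section~\ref{sec:many} we determine how many independent unmeasured causes the bounds tolerate. That result rests on an exact log-concavity theorem for sums of small independent variables smoothed by logistic noise.

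\section{Participation that is monotone in unmeasured risk}\label{sec:one}

\subsection{Data and estimands}

We observe $n$ independent copies of $O=(X,S,A,Y)$. Here $X$ denotes covariates, $S=1$ the trial and $S=0$ the target population, $A$ a binary treatment, and $Y$ a binary outcome. Let $Y^a$ be the counterfactual outcome under treatment $a$, and let
\[
\mu_{s,a}(x)=\E[Y^a\mid X=x,S=s],\qquad \alpha=\E[Y^1\mid S=0].
\]
We keep all the conditions of the first scenario of \citet{wang} except transportability. That is, we assume consistency, randomization with positivity in the trial, $\Pr[S=1\mid X]>0$ in the target population, and $A=0$ whenever $S=0$. Then $\mu_{1,1}$, $\mu_{1,0}$ and $\mu_{0,0}$ equal the corresponding regressions $\E[Y\mid X,S=s,A=a]$, and we assume that they lie in $(0,1)$. The function $\mu_{0,1}$ is not identified. Since $\E[Y^0\mid S=0]$ is identified, bounds on $\alpha$ give bounds on the marginal risk difference and risk ratio.

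\subsection{Identification analysis}

Transporting the risk ratio and the survival ratio gives, respectively, the predictions
\[
m_+=\frac{\mu_{1,1}\,\mu_{0,0}}{\mu_{1,0}},\qquad
m_-=1-\frac{(1-\mu_{1,1})(1-\mu_{0,0})}{1-\mu_{1,0}}
\]
for $\mu_{0,1}$. They satisfy $m_+>0$, $m_-<1$, and
\begin{equation}\label{eq:width}
m_+-m_-=\frac{D}{\mu_{1,0}(1-\mu_{1,0})},\qquad D=(\mu_{1,1}-\mu_{1,0})(\mu_{0,0}-\mu_{1,0}).
\end{equation}
Define
\[
\lo m=\max\{0,\min(m_+,m_-)\},\qquad \hi m=\min\{1,\max(m_+,m_-)\}.
\]
Let $\alpha_+,\alpha_-,\lo\alpha,\hi\alpha$ be the means of $m_+(X),m_-(X),\lo m(X),\hi m(X)$ given $S=0$. The parameter estimated by \citet{wang} is $\alpha_+$.

By a \emph{link} we mean a continuous increasing bijection $F:\mathbb R\to(0,1)$. It is \emph{bi-log-concave} if $\log F$ and $\log(1-F)$ are both concave \citep{dumbgen}. The logistic, probit and complementary log-log links are examples, as is every link with a log-concave density. Let $U$ be a real-valued unobserved risk index, which may combine $X$ and any number of unmeasured causes. Consider the following conditions.

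\medskip\noindent
\emph{(D1) Common shift on some scale:} for each $x$ there are a number $\theta(x)$ and a bi-log-concave link $F_x$ such that, for $a,s\in\{0,1\}$,
\[
\Pr[Y^a=1\mid X=x,U=u,S=s]=F_x\{u+a\theta(x)\}.
\]
\emph{(D2) Monotone participation:} for each $x$, $\Pr[S=1\mid X=x,U=u]$ is monotone in $u$.

\medskip
The links, the distribution of $U$, and the direction in (D2) are unknown and may vary with $x$. Condition (D2) holds, for example, if sicker individuals are less likely to enroll. It is automatic when $U$ takes two values in each stratum. Taking $U$ to be a function of $(X,S)$ shows that the model includes transportability of the conditional odds ratio.

Our first theorem shows that the two predictions are the sharp bounds, and that neither (D2) nor bi-log-concavity can be dropped. The proof is in Appendix~\ref{app:id}.

\begin{theorem}\label{thm:id}
\begin{enumerate}
\item[(i)] Under (D1) and (D2), for almost every $x$ in the target population,
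\begin{equation}\label{eq:bracket}
\lo m(x)\le\mu_{0,1}(x)\le\hi m(x).
\end{equation}
Hence $\lo\alpha\le\alpha\le\hi\alpha$.
\item[(ii)] Fix a law of $O$ as above and any bi-log-concave link $F$. Every value in $(\lo\alpha,\hi\alpha)$ equals $\alpha$ under some counterfactual law that reproduces the law of $O$, satisfies (D1) and (D2) with $F_x\equiv F$, and gives $U$ at most two values in each stratum.
\item[(iii)] Without (D2), for any fixed link, $\mu_{0,1}(x)$ can take every value in $(0,\mu_{0,0}(x))$ if $\mu_{1,1}(x)<\mu_{1,0}(x)$, and every value in $(\mu_{0,0}(x),1)$ if $\mu_{1,1}(x)>\mu_{1,0}(x)$.
\item[(iv)] For every link that is not bi-log-concave, some law satisfies the equation in (D1) with that link, satisfies (D2), and violates \eqref{eq:bracket}.
\end{enumerate}
\end{theorem}

The intervals in (iii) are, up to endpoints, those of \citet{athey}. They do not shrink as the two untreated risks approach each other, whereas the width of \eqref{eq:bracket} tends to zero by \eqref{eq:width}. Part (ii) shows that knowing the scale does not narrow the bounds. Even if individual odds ratios are exactly constant, one unmeasured binary cause can put the target risk anywhere between them.

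The theorem also gives the sign of the bias from transporting the risk ratio: $m_+-\mu_{0,1}$ has the sign of $D$ or is zero. If treatment lowers risk and the target population is at higher risk than the trial, the risk ratio gives the most optimistic answer that the model allows.

\begin{remark}\label{rem:ext}
Part (i) remains true if $\theta(x)$ is replaced by an individual effect $\Theta$ that, given $X$, has a fixed sign and is independent of $(U,S)$; see Appendix~\ref{app:id}. It also applies when treatment varies in the target population, provided $\mu_{0,0}$ is identified, as in Section 3 of \citet{wang}. We claim sharpness only for the design above.
\end{remark}

\subsection{Estimation}

Let $q=\Pr[A=1\mid X,S=1]$ be known. Put $\tau=\Pr[S=0\mid X]/\Pr[S=1\mid X]$, $r=\mu_{1,1}/\mu_{1,0}$ and $w=\tau\mu_{0,0}/\mu_{1,0}$. The estimator of \citet{wang} is based on
\[
\varphi_+=(1-S)\,rY+Sw\Big\{\frac{A}{q}(Y-\mu_{1,1})-\frac{1-A}{1-q}\,r\,(Y-\mu_{1,0})\Big\}.
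\]
Let $\varphi_+^c$ be the same expression with $1-Y$ and $1-\mu_{s,a}$ in place of $Y$ and $\mu_{s,a}$, and let $\varphi_-=1-S-\varphi_+^c$. To allow for truncation, put $m_0=0$, $m_1=1$, $\varphi_0=0$ and $\varphi_1=1-S$.

Each of $\alpha_+,\alpha_-,\lo\alpha,\hi\alpha$ has the form $\alpha_d=\E[m_{d(X)}(X)\mid S=0]$ for a rule $d$ with values in $\{+,-,0,1\}$. The rule is constant for $\alpha_\pm$. For $\lo\alpha$ and $\hi\alpha$ it selects the term that equals $\lo m$ or $\hi m$, and is determined by the signs of $m_+-m_-$, $m_-$ and $1-m_+$. We estimate the three regressions and $\tau$ by cross-fitting with a fixed number of folds. Substitution gives $\widehat\varphi$ and $\widehat d$, and we set
\[
\widehat\alpha_d=\mathbb P_n\{\widehat\varphi_{\widehat d(X)}\}\big/\,\mathbb P_n(1-S).
\]

\subsection{Inference}

Let $\epsilon_n$ and $\delta_n$ be the largest $L_2$ error and the largest uniform error of the three regression estimates, and let $\|\cdot\|$ denote the $L_2$ norm. We use the following conditions.
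\begin{enumerate}
\item[(a1)] For some $\varepsilon>0$, the function $q$, the three regressions and their estimates lie in $[\varepsilon,1-\varepsilon]$, and $\tau,\widehat\tau\in[0,1/\varepsilon]$.
\item[(a2)] $\epsilon_n+\|\widehat\tau-\tau\|=o_p(1)$.
\item[(a3)] $\delta_n=o_p(1)$, and for some $C,\rho>0$ the function $\gamma=\min(|m_+-m_-|,|m_-|,|1-m_+|)$ satisfies $\Pr[\gamma(X)\le t]\le Ct^\rho$ for all $t>0$.
\end{enumerate}
The next result follows the margin argument of \citet{levis}. Its proof is in Appendix~\ref{app:inf}.

\begin{theorem}\label{thm:inf}
Under (a1) and (a2), the estimators of $\alpha_+$ and $\alpha_-$ satisfy
\[
\widehat\alpha_d-\alpha_d=\frac{\mathbb P_n\{\varphi_{d(X)}-(1-S)\alpha_d\}}{\Pr[S=0]}+O_p(R_n)+o_p(n^{-1/2}),
\qquad R_n=\epsilon_n(\epsilon_n+\|\widehat\tau-\tau\|).
\]
If (a3) also holds, so do the estimators of $\lo\alpha$ and $\hi\alpha$, with $\delta_n^{1+\rho}$ added to $R_n$.
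\end{theorem}

Suppose the remainders are $o_p(n^{-1/2})$ and the limiting variances are positive. The smallest interval containing the 95\% Wald intervals for $\lo\alpha$ and $\hi\alpha$ then covers $\alpha$ with asymptotic probability at least 95\%, because a miss requires one of two one-sided errors. If $D(X)$ does not change sign, then $\alpha$ lies between $\alpha_+$ and $\alpha_-$, and (a3) is not needed. In that case it suffices to run the estimator of \citet{wang} under both codings and report the smallest interval containing both Wald intervals.

\section{Many unmeasured causes}\label{sec:many}

Background knowledge often concerns separate risk factors, each thought to be less common in the trial. This does not imply (D2). For instance, take two independent binary causes of different strengths, of which only the weaker differs in prevalence. Participation then alternately falls and rises along the four values of the risk index. A direct effect of trial participation, combined with unmeasured heterogeneity, can also violate (D2). We therefore consider the following conditions.

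\medskip\noindent
\emph{(E1) Logistic model:} $\Pr[Y^a=1\mid X,U_1,\dots,U_N,S]=\expit\{U_1+\dots+U_N+a\theta(X)\}$.

\smallskip\noindent
\emph{(E2) Independent bounded causes:} given $(X,S)$, the $U_j$ are independent and each lies in an interval of length at most $b$.

\smallskip\noindent
\emph{(E3) Aligned participation:} for each $x$, the functions $u\mapsto\Pr[S=1\mid X=x,U_j=u]$, $j=1,\dots,N$, are all nonincreasing or all nondecreasing.

\medskip
A binary cause satisfies the bound in (E2) if its odds ratio for the outcome is between $e^{-b}$ and $e^b$. The intervals may depend on $(X,S)$, so the main effect of $X$ can be absorbed in $U_1$. A direct effect of participation, of any size, is a component that is a function of $(X,S)$. The strength of selection is unrestricted.

Let $N^*(b)$ be the supremum of the integers $N$ for which (E1)--(E3) imply \eqref{eq:bracket}. The following theorem is proved in Appendix~\ref{app:many}.

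\begin{theorem}\label{thm:many}
Let $b_0=\log(17+12\sqrt2)$, so that $e^{b_0}\approx33.97$.
\begin{enumerate}
\item[(i)] $N^*(b)\ge1+\lfloor b_0/b\rfloor$ for all $b>0$, and $N^*(b)=1$ for $b>b_0$.
\item[(ii)] $N^*(\log1.5)>10^4$.
\item[(iii)] $b\log N^*(b)\to2\pi^2$ as $b\to0$.
\end{enumerate}
\end{theorem}

The conclusion \eqref{eq:bracket} has no approximation error here. This matters for rare outcomes and small effects, where the bounds can be much narrower than the error of a normal approximation to $\sum_jU_j$.

The proof shows that $N^*(b)-1$ is the largest number of independent variables of range $b$ that can always be added to a logistic variable without destroying bi-log-concavity. The obstruction is lattice structure, which also governs local limit theorems for smoothed sums \citep{bobkov}. Logistic smoothing reduces the oscillation of a lattice with span $b$ to about $e^{-2\pi^2/b}$, while the curvature that must absorb it is of order $1/(Nb^2)$. Part (iii) says that, on the exponential scale, no other configuration of causes fails sooner.

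\section{Numerical illustration}

Table~\ref{tab:num} shows a hypothetical stratum in which treatment lowers the risk in the trial from $0.30$ to $0.15$. With an untreated target risk of $0.35$, condition (D1) alone places the treated risk in $(0,0.35)$. Adding (D2) narrows this to $[0.175,0.211]$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Untreated target risk $\mu_{0,0}$ & 0.20 & 0.25 & 0.35 & 0.40 & 0.50\\
\midrule
Risk ratio, $m_+$ & 0.100 & 0.125 & 0.175 & 0.200 & 0.250\\
Odds ratio & 0.093 & 0.121 & 0.181 & 0.215 & 0.292\\
Risk difference & 0.050 & 0.100 & 0.200 & 0.250 & 0.350\\
Survival ratio, $m_-$ & 0.029 & 0.089 & 0.211 & 0.271 & 0.393\\
\bottomrule
\end{tabular}
\caption{Treated target risk predicted by transporting each measure, when $\mu_{1,0}=0.30$ and $\mu_{1,1}=0.15$. The rows $m_+$ and $m_-$ are the sharp bounds of Theorem~\ref{thm:id}.}
\label{tab:num}
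\end{table}

\section{Discussion}

The dependence of the risk ratio on the coding of the outcome is usually regarded as a defect. Under the conditions studied here, the disagreement between the two codings measures exactly what is left undetermined by an unknown scale and unmeasured differences in risk. Reporting both gives a sensitivity analysis with no parameter to choose.

The conditions still need substantive support. Condition (D1) makes treatment act in one direction within a stratum. Mechanisms in which it helps some individuals and harms others \citep{cost,cinelli} can give risks outside the bounds. Theorem~\ref{thm:many} concerns validity only, and narrower bounds may be available when every cause is known to be weak. We have not optimized the numbers in its part (ii). We also do not know whether the exponential threshold persists for dependent causes.

\appendix

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

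We work in one stratum and suppress $x$. Write $V_1\le_{\rm lr}V_0$ if the two variables have densities, with respect to a common measure, such that $f_0(v')f_1(v)\ge f_0(v)f_1(v')$ for $v<v'$. By Bayes' rule, (D2) says that the laws of $U$ in the two populations are ordered in this sense, in one direction or the other.

For functions $H_0,H_1:\mathbb R\to(0,1)$, write $H_1\preceq H_0$ if both $H_0/H_1$ and $(1-H_0)/(1-H_1)$ are nonincreasing. This relation is transitive. Part (a) below is a standard closure property of the hazard rate orders \citep{karlin,shaked}.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] If $G$ is a bi-log-concave link, $V_1\le_{\rm lr}V_0$, and $H_s(t)=\E G(t+V_s)$, then $H_1\preceq H_0$.
\item[(b)] If $\mu_{s,a}=H_s(a\theta)$, and $H_1\preceq H_0$ or $H_0\preceq H_1$, then \eqref{eq:bracket} holds.
\item[(c)] If a link $G$ is not bi-log-concave, there are $t\in\mathbb R$ and $\theta>0$ such that the risks $\mu_{s,a}=G\{t+(1-s)\theta+a\theta\}$ violate \eqref{eq:bracket}.
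\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t<t'$, the difference $H_0(t')H_1(t)-H_0(t)H_1(t')$ equals
\[
\iint_{v<v'}\{G(t'+v')G(t+v)-G(t+v')G(t'+v)\}\,\{f_0(v')f_1(v)-f_0(v)f_1(v')\}.
\]
The first factor is nonpositive by log-concavity and the second is nonnegative. So $H_0/H_1$ is nonincreasing. The same argument applies to $1-G$.

(b) If $H_1\preceq H_0$ and $\theta\ge0$, then
\begin{equation}\label{eq:linear}
H_0(\theta)\le\frac{\mu_{0,0}}{\mu_{1,0}}H_1(\theta),\qquad
1-H_0(\theta)\le\frac{1-\mu_{0,0}}{1-\mu_{1,0}}\{1-H_1(\theta)\}.
\end{equation}
That is, $m_-\le\mu_{0,1}\le m_+$. Reversing the order or the sign of $\theta$ reverses both inequalities. In all cases $\mu_{0,1}\in[0,1]$ lies between $m_+$ and $m_-$.

(c) For these risks $D>0$, so \eqref{eq:bracket} reads
\[
G(t)G(t+2\theta)\le G(t+\theta)^2,\qquad \{1-G(t)\}\{1-G(t+2\theta)\}\le\{1-G(t+\theta)\}^2 .
\]
If this held for all $t$ and all $\theta>0$, the continuous functions $\log G$ and $\log(1-G)$ would be midpoint concave, and hence concave.
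\end{proof}

\noindent\emph{Parts (i) and (iv).} Part (i) follows from (a) and (b), with $V_s$ distributed as $U$ given $S=s$. Averaging \eqref{eq:linear} over $\theta$ gives the extension in Remark~\ref{rem:ext}. Part (iv) follows from (c), with $U=t+(1-S)\theta$.

\medskip\noindent\emph{Part (ii).} Fix $c\in(0,1)$ and let $\nu=(1-c)\lo m+c\,\hi m$. We construct a law with $\mu_{0,1}=\nu$ in every stratum.

Suppose first that $D\ne0$. Then $\nu\in(0,1)$ lies strictly between $m_+$ and $m_-$. Replacing $Y$ by $1-Y$ and $F(t)$ by $1-F(-t)$ if necessary, assume $\mu_{1,1}<\mu_{1,0}$. Let $\Lambda$ be the affine function with $\Lambda(\mu_{1,0})=\mu_{1,1}$ and $\Lambda(\mu_{0,0})=\nu$. It is a convex combination, with positive weights, of
\[
p\mapsto\frac{\mu_{1,1}}{\mu_{1,0}}\,p\qquad\text{and}\qquad p\mapsto1-\frac{1-\mu_{1,1}}{1-\mu_{1,0}}(1-p).
\]
Therefore $\Lambda$ is increasing and $\Lambda(0)<0<\Lambda(1)<1$. Its root $p_0$ satisfies $0<p_0<\min(\mu_{1,0},\mu_{0,0})$.

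The function $\Delta(p)=F^{-1}\{\Lambda(p)\}-F^{-1}(p)$ is continuous on $(p_0,1)$ and tends to $-\infty$ at both ends. Put $\theta=\min\{\Delta(\mu_{1,0}),\Delta(\mu_{0,0})\}-1$. Let $p_1$ be the largest solution of $\Delta(p)=\theta$ below both untreated risks, and $p_2$ the smallest solution above both. Given $S=s$, let $U$ take the values $F^{-1}(p_1)$ and $F^{-1}(p_2)$, with the probabilities that make $\E[F(U)\mid S=s]=\mu_{s,0}$. At both values $F(U+\theta)=\Lambda\{F(U)\}$. Since $\Lambda$ is affine,
\[
\E[F(U+\theta)\mid S=s]=\Lambda(\mu_{s,0}),
\]
which is $\mu_{1,1}$ in the trial and $\nu$ in the target population.

If $\mu_{1,1}=\mu_{1,0}$, use the same mixture with $\theta=0$ and any $p_1,p_2\in(0,1)$ that strictly enclose both untreated risks. If $\mu_{0,0}=\mu_{1,0}$, take $U=F^{-1}(\mu_{1,0})$ and $\theta=F^{-1}(\mu_{1,1})-U$. In these two cases $\mu_{0,1}=m_+=m_-=\nu$.

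These choices can be made measurably in $x$. Draw $(X,S,A)$ from its observed law, draw $U$ given $(X,S)$ as above, and draw each $Y^a$ from (D1) with independent noise. Since $Y$ is binary, this reproduces the law of $O$. Condition (D2) holds because $U$ has at most two values in each stratum, and $\alpha=(1-c)\lo\alpha+c\,\hi\alpha$.

\medskip\noindent\emph{Part (iii).} By symmetry, let $\mu_{1,1}<\mu_{1,0}$ and $0<\nu<\mu_{0,0}$. Take $\theta=-2M$ and $u\in\{-M,M,3M\}$. As $M\to\infty$, the three points $(F(u),F(u+\theta))$ tend to $(0,0)$, $(1,0)$ and $(1,1)$. For large $M$ their convex hull contains both $(\mu_{1,0},\mu_{1,1})$ and $(\mu_{0,0},\nu)$. The barycentric coordinates of these two points give the two laws of $U$. \qed

\section{Proof of Theorem \ref{thm:inf}}\label{app:inf}

It suffices to treat one fold, conditionally on its training data. We have $\E[\varphi_j\mid X]=\Pr[S=0\mid X]\,m_j$ for each $j$. Since $\widehat\mu_{1,1}=\widehat r\,\widehat\mu_{1,0}$, direct calculation gives
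\[
\E[\widehat\varphi_+-\varphi_+\mid X]=-\Pr[S=1\mid X]\,\mu_{1,0}\,(\widehat r-r)(\widehat w-w).
\]
The same identity holds for the complementary outcome. By (a1) and the Cauchy--Schwarz inequality, $\E[\widehat\varphi_{\widehat d}-\varphi_{\widehat d}]=O\{\epsilon_n(\epsilon_n+\|\widehat\tau-\tau\|)\}$.

For a constant rule, $\widehat d=d$. For the other two rules, (a1) gives $\|\widehat m_\pm-m_\pm\|_\infty\le C\delta_n$. Hence $\widehat d\ne d$ implies $\gamma\le2C\delta_n$, an event of probability $O(\delta_n^\rho)$ by (a3). Maxima and minima are Lipschitz, so
\[
|m_{\widehat d}-m_d|\le|m_{\widehat d}-\widehat m_{\widehat d}|+|\widehat m_{\widehat d}-m_d|\le2C\delta_n .
\]
Thus $\E[\varphi_{\widehat d}-\varphi_d]=O(\delta_n^{1+\rho})$.

All the functions are bounded, so these facts and (a2) also give $\|\widehat\varphi_{\widehat d}-\varphi_d\|=o_p(1)$. By Chebyshev's inequality, the centered sample mean of $\widehat\varphi_{\widehat d}-\varphi_d$ is $o_p(n^{-1/2})$. The result follows from
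\[
\widehat\alpha_d-\alpha_d=\mathbb P_n\{\widehat\varphi_{\widehat d}-(1-S)\alpha_d\}/\mathbb P_n(1-S)
\]
and Slutsky's lemma. \qed

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

Let $F=\expit$. Let $\cZ(K,b)$ be the class of sums of at most $K$ independent variables, each lying in an interval of length at most $b$; constants are included. The class is closed under translation, negation, deletion of summands, and exponential tilting. Put $G_Z(t)=\E F(t-Z)$, which is a link.

\subsection{Reduction to log-concavity}

\begin{lemma}\label{lem:reduce}
$N^*(b)\ge K+1$ if and only if $G_Z$ is log-concave for every $Z\in\cZ(K,b)$.
\end{lemma}

\begin{proof}
Suppose every $G_Z$ is log-concave. Since $1-G_Z(t)=G_{-Z}(-t)$, every $G_Z$ is bi-log-concave. Let $N\le K+1$. Define $H^{(j)}(t)=\E F(t+U_1+\dots+U_N)$, where the components are independent, the first $j$ have their target laws, and the others have their trial laws.

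Apply Lemma~\ref{lem:order}(a) to component $j$, with the link obtained by integrating out the other $N-1$ components. By (E3), either $H^{(j-1)}\preceq H^{(j)}$ for all $j$, or the reverse holds for all $j$. So $H^{(0)}$ and $H^{(N)}$ are comparable, and Lemma~\ref{lem:order}(b) gives \eqref{eq:bracket}.

Conversely, suppose some $G_Z$ is not log-concave. Let $U_1,\dots,U_K$ be the summands of $-Z$ in both populations. Let $U_{K+1}=t+(1-S)\theta$, with $t,\theta$ from Lemma~\ref{lem:order}(c). Then (E1)--(E3) hold and \eqref{eq:bracket} fails. Adding zero components gives a failure for every larger $N$.
\end{proof}

The counterexample does not need a direct effect of participation. Since $G_Z$ is smooth, we can take $\theta\le b$. We can then replace $U_{K+1}$ by a binary cause with prevalence near $0$ in the trial and near $1$ in the target population.

\subsection{Proof of part (i)}

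Fix $t$ and put $p=F(t-Z)$. Let $\E^*$ denote expectation after reweighting by $p$, and let $\bar p=\E^*p$. From $F'=F(1-F)$ we get
\[
(\log G_Z)''(t)=2\Var^*(p)-\bar p(1-\bar p).
\]
Suppose $Z$ lies in an interval of length $L$. For fixed $\bar p$, the variance is largest when $p$ takes only its two extreme values. In that case $\Var^*(p)/\{\bar p(1-\bar p)\}$ is the squared correlation of a $2\times2$ table with odds ratio $e^L$.

Let $P\ge Q$ be the two diagonal products of this table. By the Cauchy--Schwarz inequality, the product of the row sums and the product of the column sums are each at least $(\sqrt P+\sqrt Q)^2$. The correlation is therefore at most Yule's coefficient $(P-Q)/(\sqrt P+\sqrt Q)^2=\tanh(L/4)$. So $G_Z$ is log-concave when $\tanh^2(L/4)\le1/2$, that is, when $L\le b_0$. Lemma~\ref{lem:reduce} with $L=Kb$ gives the lower bound.

If $b>b_0$, take $t=0$ and $Z=\pm b/2$, with the probabilities that become equal after reweighting. Then $\bar p=1/2$ and $\Var^*(p)=\tanh^2(b/4)/4>1/8$. Thus $G_Z$ is not log-concave and $N^*(b)=1$.

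\subsection{Reduction to an estimate near the mean}

Define the density
\[
k(t)=\frac{6e^{2t}}{(1+e^t)^4}=\tfrac38\sech^4(t/2),
\]
and put $h_Z(t)=\E k(t-Z)$.

\begin{lemma}\label{lem:local}
Suppose that every $Z\in\cZ(K,b)$ with mean zero satisfies
\begin{equation}\label{eq:central}
h_Z''<0\ \text{ on }[-\tfrac12,\tfrac12],\qquad h_Z'<0\ \text{ on }[\tfrac12,\tfrac12+b].
\end{equation}
Then $G_Z$ is log-concave for every $Z\in\cZ(K,b)$.
\end{lemma}

\begin{proof}
\emph{Step 1: every $h_Z$ is unimodal.} By translation, let $Z=Z_1+\dots+Z_K$ with $\E Z_j=0$, so that $|Z_j|\le b$. Fix $t>\frac12+b$ and put
\[
T_j=t-Z_1-\dots-Z_j,\qquad h_j=h_{Z_{j+1}+\dots+Z_K}.
\]
Then $h_j'(T_j)=\E[k'(t-Z)\mid Z_1,\dots,Z_j]$ is a bounded martingale starting at $h_Z'(t)$. Stop it at the first $j$ with $T_j\le\frac12+b$, or at $K$ if there is none.

In the first case $T_j\in(\frac12,\frac12+b]$, so the stopped value is negative by \eqref{eq:central}. In the second case the stopped value is $k'(T_K)$ with $T_K>0$, which is also negative. Optional stopping gives $h_Z'(t)<0$.

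Hence $h_Z$ decreases on $[\frac12,\infty)$. Applying this to $-Z$ shows that $h_Z$ increases on $(-\infty,-\frac12]$. It is concave in between, so it is unimodal.

\emph{Step 2: $e^{-\lambda t}G_Z(t)$ is quasi-concave for every real $\lambda$.} For $\lambda\le0$ and for $\lambda\ge1$ it is monotone. Let $0<\lambda<1$, and let $\gamma_c,\gamma_c'$ denote independent gamma variables with shape $c$. The function $e^{-\lambda t}F(t)$ is proportional to the density of $\log\gamma_{1-\lambda}-\log\gamma'_\lambda$, and $k$ is the density of $\log\gamma_2-\log\gamma_2'$.

For $0<c<1$, the variable $\gamma_c$ has the law of $B_c\gamma_2$, where $B_c\sim\mathrm{Beta}(c,2-c)$ is independent of $\gamma_2$. The density of $\log B_c$ is proportional to $e^{ct}(1-e^t)^{1-c}$ on $t<0$, and so is log-concave. Let $\widetilde Z\in\cZ(K,b)$ have the law of $Z$ tilted by $e^{-\lambda Z}$. Then $e^{-\lambda t}G_Z(t)$ is proportional to the convolution of $h_{\widetilde Z}$ with the densities of $\log B_{1-\lambda}$ and $-\log B_\lambda$. The convolution of a unimodal density with a log-concave density is unimodal \citep{ibragimov}. Step 1 now gives the claim.

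\emph{Step 3.} Given $t_1<t_2$, choose $\lambda$ so that $\log G_Z(t)-\lambda t$ has equal values at $t_1$ and $t_2$. By Step 2 it is at least that value on $[t_1,t_2]$. Hence $\log G_Z$ is concave.
\end{proof}

\subsection{The estimate near the mean}

The characteristic function of $k$ is
\begin{equation}\label{eq:chi}
\chi(\omega)=|\Gamma(2+i\omega)|^2=\frac{(1+\omega^2)\pi\omega}{\sinh\pi\omega}=\prod_{j\ge2}\Big(1+\frac{\omega^2}{j^2}\Big)^{-1}=\E e^{-V\omega^2/2}.
\end{equation}
Here $V=\sum_{j\ge2}2E_j/j^2$ for independent standard exponential variables $E_j$, and $\E V=\pi^2/3-2<1.3$. For $v\ge0$ let
\[
I_m=I_m(v)=\int_0^\infty\omega^m\chi(\omega)e^{-v\omega^2/2}\,d\omega .
\]

\begin{lemma}\label{lem:moments}
For all $v\ge0$,
\[
I_2\ge\tfrac54(v+1.3)^{-3/2},\qquad I_4\le\tfrac72I_2,\qquad vI_4\le3I_2,\qquad vI_5\le3I_2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, $I_m=c_m\E(V+v)^{-(m+1)/2}$, where $c_2=\sqrt{\pi/2}>5/4$, $c_4=3c_2$ and $c_5=8$. Jensen's inequality gives the first bound.

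Let $\E_v$ denote expectation after reweighting by $(V+v)^{-3/2}$. The expansion $k(t)=\frac38(1-t^2/2+7t^4/48-\cdots)$ and Fourier inversion give $I_4(0)/I_2(0)=7/2$. Thus $\E_0V^{-1}=7/6$. The likelihood ratio of $\E_v$ to $\E_0$ is increasing in $V$, so $\E_vV^{-1}\le7/6$. Since $I_4/I_2=3\E_v(V+v)^{-1}$, the second and third bounds follow.

Finally, $v(V+v)^{-3/2}\le2/(3\sqrt{3V})$ for all $v\ge0$. Hence
\[
\frac{vI_5}{I_2}=\frac8{c_2}\E_v\{v(V+v)^{-3/2}\}\le\frac8{c_2}\cdot\frac2{3\sqrt3}\sqrt{\frac76}<3 .\qedhere
\]
\end{proof}

Now let $Z=\sum_jZ_j\in\cZ(K,b)$ have centered summands with variances $v_j\le b^2/4$ and characteristic functions $\phi_j$. Put $v=\sum_jv_j$ and $\phi=\prod_j\phi_j$. Let $W_j$ be the difference of two independent copies of $Z_j$, so that $|W_j|\le b$ and $\E W_j^2=2v_j$. Because $\sin u/u$ decreases on $[0,\pi]$,
\begin{equation}\label{eq:modulus}
1-|\phi_j(\omega)|^2=2\E\sin^2(\omega W_j/2)\ge v_jy^2,\qquad y=\frac2b\sin\frac{b\omega}2,\qquad0\le\omega\le\frac{2\pi}b .
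\end{equation}
In particular $|\phi_j(\omega)|\le e^{-v_jy^2/2}$ on this range.

\begin{lemma}\label{lem:fourier}
If $b\le\log1.5$ and
\begin{equation}\label{eq:tail}
T:=\int_{3/b}^\infty\omega^2\chi(\omega)\,|\phi(\omega)-e^{-v\omega^2/2}|\,d\omega\le\tfrac18(v+1.3)^{-3/2},
\end{equation}
then $Z$ satisfies \eqref{eq:central}.
\end{lemma}

\begin{proof}
Let $g$ be the convolution of $k$ with the $N(0,v)$ law. Use Fourier inversion, the inequalities $\sin u\ge u-u^3/6$ for $u\ge0$ and $\cos u\ge1-u^2/2$, and Lemma~\ref{lem:moments}. Since $b<0.406$, they give
\begin{equation}\label{eq:gauss}
\begin{aligned}
-\pi g'(t)&\ge(t-\tfrac7{12}t^3)I_2\ge0.427\,I_2&&\text{on }[\tfrac12,\tfrac12+b],\\
-\pi g''(t)&\ge(1-\tfrac74t^2)I_2\ge0.562\,I_2&&\text{on }[-\tfrac12,\tfrac12].
\end{aligned}
\end{equation}
For $m=1,2$ we also have
\begin{equation}\label{eq:err}
\pi\sup_t|h_Z^{(m)}(t)-g^{(m)}(t)|\le\int_0^\infty\omega^m\chi(\omega)\,|\phi(\omega)-e^{-v\omega^2/2}|\,d\omega .
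\end{equation}

We use Theorem 4 of \citet{tyurin}. For a centered variable $Z_j$ and a bounded real function $f$ with $1$-Lipschitz second derivative, it states that $\E f(Z_j)$ differs from the expectation of $f$ under $N(0,v_j)$ by at most $\E|Z_j|^3/6$. Applying it to $f(z)=\omega^{-3}\cos(\omega z+c)$ for all $c$ gives
\[
|\phi_j(\omega)-e^{-v_j\omega^2/2}|\le bv_j\omega^3/6 .
\]
Put $\xi=b\omega/2$ and suppose $\xi\le3/2$. Replace the factors of $\phi$ by their normal counterparts one at a time. Both kinds of factor have modulus at most $e^{-v_jy^2/2}$, and $v_jy^2\le\sin^2\xi$. Therefore
\begin{equation}\label{eq:lindeberg}
|\phi(\omega)-e^{-v\omega^2/2}|\le\tfrac16bv\,\omega^3e^{(\sin^2\xi)/2}e^{-vy^2/2}.
\end{equation}

We now change variables from $\omega$ to $y$, using $\omega/y=\xi/\sin\xi$ and $dy=\cos\xi\,d\omega$. By the product in \eqref{eq:chi},
\[
-(\log\chi)'(u)=\sum_{j\ge2}\frac{2u}{j^2+u^2}\ge2\arctan(u/2)\qquad(u\ge0).
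\]
Integrating over $[y,\omega]$ and using $2/b\ge4.9$, we obtain for $m=1,2$
\[
\omega^{m+3}\chi(\omega)e^{(\sin^2\xi)/2}\,d\omega\le e^{J_1(\xi)-J_2(\xi)}\,y^{m+3}\chi(y)\,dy,
\]
where
\[
J_1(\xi)=5\log\frac\xi{\sin\xi}-\log\cos\xi+\frac{\sin^2\xi}2,\qquad
J_2(\xi)=9.8\,(\xi-\sin\xi)\arctan(2.45\sin\xi).
\]
Both functions increase on $[0,3/2]$, and they satisfy the following bounds.
\begin{center}
\begin{tabular}{lccccccccc}
\toprule
$\xi$ & 0 & 0.60 & 0.74 & 0.85 & 0.96 & 1.08 & 1.22 & 1.38 & 1.50\\
\midrule
$J_1\le$ & 0 & 0.66 & 1.00 & 1.32 & 1.69 & 2.16 & 2.82 & 3.85 & 5.19\\
$J_2\ge$ & 0 & 0.32 & 0.66 & 1.03 & 1.52 & 2.20 & 3.19 & 4.59 & \\
\bottomrule
\end{tabular}
\end{center}
On each subinterval, compare $J_1$ at the right end with $J_2$ at the left end. This shows that $J_1-J_2\le0.68<\log2$ throughout.

By \eqref{eq:lindeberg} and Lemma~\ref{lem:moments}, the range $\omega\le3/b$ thus contributes at most $\frac13bvI_{m+3}\le bI_2$ to \eqref{eq:err}. By \eqref{eq:tail} and Lemma~\ref{lem:moments}, $T\le I_2/10$. Since $3/b>7$, the remaining range contributes at most $I_2/70$ for $m=1$ and $I_2/10$ for $m=2$. The totals are at most $0.421\,I_2$ and $0.506\,I_2$. They are smaller than the two margins in \eqref{eq:gauss}.
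\end{proof}

By Lemmas~\ref{lem:reduce}, \ref{lem:local} and \ref{lem:fourier}, we have $N^*(b)\ge K+1$ whenever $b\le\log1.5$ and \eqref{eq:tail} holds for all centered $Z\in\cZ(K,b)$.

\subsection{Proof of part (ii)}

Let $b=\log1.5$ and $K=10^4$, so that $3/b\ge7.39$. For $\omega\ge7.39$, \eqref{eq:chi} gives $\chi(\omega)\le6.4\,\omega^3e^{-\pi\omega}$. Hence
\[
T\le12.8\int_{7.39}^\infty\omega^5e^{-\pi\omega}\,d\omega\le12.8\,\frac{7.39^5\,e^{-7.39\pi}}{\pi-5/7.39}<10^{-5}.
\]
Also $v\le Kb^2/4<412$, so the right side of \eqref{eq:tail} exceeds $1.4\times10^{-5}$.

\subsection{Proof of part (iii)}

Below, $C$ denotes an absolute constant that may change from line to line.

\medskip\noindent\emph{Lower bound.} Fix $\eta\in(0,1)$ and let $K\le\exp\{(2\pi^2-4\eta)/b\}$. It suffices to show that $(1+v)^{3/2}T\to0$ as $b\to0$, uniformly over centered $Z\in\cZ(K,b)$. Put $\Omega=(2\pi-\eta)/b$.

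For small $b$ we have $y\ge1$ on $[3/b,\Omega]$, so $|\phi|\le e^{-v/2}$ there by \eqref{eq:modulus}. Also $e^{-v\omega^2/2}\le e^{-v/2}$ on $[3/b,\infty)$. These terms contribute at most
\[
2(1+v)^{3/2}e^{-v/2}\int_{3/b}^\infty\omega^2\chi(\omega)\,d\omega
\]
to $(1+v)^{3/2}T$, and this tends to zero uniformly in $v$.

It remains to control $|\phi|$ beyond $\Omega$. We use a subadditivity argument familiar from the theory of concentration functions. Let $\Psi(\omega)=2\sum_j\E\sin^2(\omega W_j/2)$, so that $|\phi|\le e^{-\Psi/2}$. By \eqref{eq:modulus}, $\Psi(u)\ge vu^2/2$ for $|u|\le1$. Minkowski's inequality and $|\sin(u-u')|\le|\sin u|+|\sin u'|$ give
\[
\Psi(\omega-\omega')^{1/2}\le\Psi(\omega)^{1/2}+\Psi(\omega')^{1/2}.
\]
On any closed interval of length one, let $\omega'$ minimize $\Psi$. Then $\Psi(\omega)\ge\Psi(\omega-\omega')/4\ge v(\omega-\omega')^2/8$ on that interval. So the integral of $|\phi|$ over the interval is at most $C(1+v)^{-1/2}$. Summing over consecutive intervals,
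\[
(1+v)^{3/2}\int_\Omega^\infty\omega^2\chi\,|\phi|\,d\omega\le C(1+v)\,\Omega^5e^{-\pi\Omega}\le Cb^{-5}e^{-(4-\pi)\eta/b}\longrightarrow0 .
\]
Since $\eta$ is arbitrary, $\liminf_{b\to0}b\log N^*(b)\ge2\pi^2$.

\medskip\noindent\emph{Upper bound.} Let $b\le1$, and let $K=2M\ge2$ be an even integer with $K+1\le N^*(b)$. Put $p_j=2^{-K}\binom{K}{M+j}$, which is zero for $|j|>M$. Choose $Z\in\cZ(K,b)$ whose law, after tilting by $e^{-Z/2}$, puts mass $p_j$ at $jb$. Let
\[
k_0(t)=e^{-t/2}F(t)=\tfrac12\sech(t/2),\qquad h(t)=\sum_jp_jk_0(t-jb).
\]
Then $h$ is proportional to $e^{-t/2}G_Z(t)$, so it is log-concave by Lemma~\ref{lem:reduce}. It is also even. Hence $h(b/2)\ge h(b)$.

Let $\Pi(t)=\sum_{j\in\mathbb Z}k_0(t-jb)$. The Fourier transform of $k_0$ is $\pi\sech(\pi\omega)$, so Poisson summation gives
\[
\Pi(b)-\Pi(b/2)=\frac{2\pi}b\sum_{l\in\mathbb Z,\ l\text{ odd}}\sech(2\pi^2l/b)\ge\frac{4\pi}be^{-2\pi^2/b}.
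\]
For $|j|\le M$ we have $p_j/p_0=\prod_{i=1}^{|j|}\{1-(2i-1)/(M+i)\}$. Thus $1-j^2/M\le p_j/p_0\le1$ for all integers $j$. It follows that
\[
\Pi(b/2)\ge\frac{h(b/2)}{p_0}\ge\frac{h(b)}{p_0}\ge\Pi(b)-\frac1M\sum_jj^2k_0(b-jb)\ge\Pi(b)-\frac C{Kb^3}.
\]
Together these displays give $K\le Cb^{-2}e^{2\pi^2/b}$. Hence $N^*(b)$ is finite and $\limsup_{b\to0}b\log N^*(b)\le2\pi^2$. \qed

\end{document}
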